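\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\poly}{\ell^{O(1)}}
\newcommand{\err}{\mathrm{err}}

\title{Consistency of Complete Linkage for\\ Comparison-Based Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complete linkage, which needs only comparisons between similarities, on $N$ objects whose similarities follow a planted hierarchy with independent Gaussian noise.
The known guarantee requires a signal-to-noise ratio of order $\sqrt{\ln N}$, as for single linkage.
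We prove that complete linkage, started from singletons, recovers any fixed hierarchy up to a vanishing fraction of the objects as soon as the ratio is much larger than $(\ln\ln N)^2/\sqrt{\ln N}$.
It is thus consistent at every constant ratio, and even at vanishing ones.
Up to the factor $(\ln \ln N)^2$, no rule in a class that contains single, average and complete linkage does better.
We also show that $(2-\sqrt2)\sqrt{\ln N}$ is the sharp threshold for exact recovery by both single and complete linkage, and that single linkage is inconsistent below it.
\end{abstract}

\section{Introduction}

Complete linkage is one of the oldest ways to build a hierarchy from data.
It repeatedly merges the two clusters whose least similar pair of objects is the most similar.
Only the order of the similarities matters, so the method can be run from the ordinal judgements collected in psychometrics and crowdsourcing.
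It also looks fragile.
Every decision rests on one extreme similarity, and the noise is not averaged out however large the clusters become.

Most of the theory of complete linkage is negative or concerns the worst case.
The method does not recover high-density clusters \citep{hartigan1981}, and it can be defeated by one corrupted similarity per object \citep{balcan2014}.
On the positive side, \citet{dasgupta2024} separate it from single linkage through worst-case bounds on cluster diameters.
For planted models, the usual approach is to remove the noise before any linkage is applied.
One first finds the bottom clusters by a flat method \citep{cohenaddad2019,dreveton2023}, or one assumes that pure initial clusters are given, or one replaces the similarities by a kernel computed from all the objects \citep{ghoshdastidar2019}.
Spectral methods and semidefinite programs avoid linkage altogether and tolerate much more noise \citep{balakrishnan2011,perrot2020}.
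These results do not describe what the classical algorithm does when it is run directly on noisy data.

\paragraph{Motivation.}
\citet{ghoshdastidar2019} analysed single linkage (SL) and complete linkage (CL) under a planted hierarchical model with signal-to-noise ratio $\frac\delta\sigma$.
They proved that both recover the hierarchy exactly with probability $1-\eta$ if $\frac\delta\sigma\geq4\sqrt{\ln(N/\eta)}$, and that SL needs a ratio of this order.
Under this condition the similarities at different levels of the hierarchy do not overlap, so no comparison contradicts the planted tree.
To our knowledge, no guarantee for CL in this model goes beyond that regime.
In their experiments, however, CL was clearly better than SL, and they suggested that it might admit a better guarantee.
Similar observations go back to the simulations of \citet{baker1974}.
We ask how much noise CL tolerates, and in what sense it is better than SL.

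\paragraph{Contribution 1: Consistency of complete linkage at vanishing signal-to-noise ratio.}
Our main result (Theorem~\ref{th:main}) is that CL recovers every cluster of the hierarchy up to $o(N)$ objects when $\frac\delta\sigma\gg(\ln\ln N)^2/\sqrt{\ln N}$.
This includes ratios at which a comparison agrees with the planted tree with probability only $\frac12+o(1)$.
A ratio much larger than $1/\sqrt{\ln N}$ is necessary for a broad class of linkages (Proposition~\ref{prop:lower}).
In this regime CL makes many wrong merges, and the proof shows that they stay confined to a small part of the dendrogram.

\paragraph{Contribution 2: Sharp thresholds for exact recovery.}
We show that SL and CL have the same sharp threshold for exact recovery, and that below it SL misplaces a constant fraction of the objects (Theorems~\ref{th:sl} and~\ref{th:exact}).
Exact recovery therefore cannot distinguish the two methods at first order, whereas their thresholds for consistency differ by a factor $(\ln N)^{1-o(1)}$.
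The thresholds on $\frac\delta\sigma$ are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Exact recovery & Almost exact recovery\\
\midrule
Single linkage & $(2-\sqrt2)\sqrt{\ln N}$ & $(2-\sqrt2)\sqrt{\ln N}$\\
Complete linkage & $(2-\sqrt2)\sqrt{\ln N}$ & $(\ln N)^{-1/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Background}

This section recalls the algorithms, describes the model, and defines the two notions of recovery.

\subsection{Agglomerative clustering from comparisons}

There are $N$ objects with symmetric similarities $w_{ij}$.
An agglomerative algorithm starts from singletons and repeatedly merges the two clusters $A,B$ with the largest linkage $W(A,B)$.
The clusters that appear during the run, singletons included, are the \emph{nodes} of the dendrogram.
SL and CL use
\[
W_{\rm SL}(A,B)=\max_{i\in A,\,j\in B}w_{ij}
\qquad\text{and}\qquad
W_{\rm CL}(A,B)=\min_{i\in A,\,j\in B}w_{ij}.
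\]
Both can be run with $O(N^2\ln N)$ active quadruplet comparisons $w_{ij}\gtrless w_{kl}$ \citep{ghoshdastidar2019}.
We call a linkage \emph{admissible} if $W(\{i\},\{j\})=w_{ij}$ and $W\leq W_{\rm SL}$.
This covers the average and every quantile of the similarities between two clusters.

\subsection{Planted hierarchical model}

The objects are partitioned into pure clusters $\cG_1,\ldots,\cG_q$, where $q\geq2$ is fixed and each $|\cG_r|/N$ has a positive limit.
An object of $\cG_r$ has \emph{type} $r$.
The hierarchy is given by a fixed ultrametric $d$ on the types, with values in $\{0,1,\ldots,L\}$ and smallest positive value $1$.
We write $d(i,j)$ for the distance between the types of the objects $i$ and $j$.
The similarities are independent, with
\[
w_{ij}\sim\mathcal N\big(\mu-\delta\, d(i,j),\,\sigma^2\big),\qquad i<j,
\]
where $\delta>0$ and $\sigma>0$ may depend on $N$.
The relation $d(i,j)\leq k$ defines a partition $\cU_k$ of the objects, and the members of $\cU_0,\ldots,\cU_L$ are the \emph{planted clusters}.
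The model of \citet{ghoshdastidar2019}, which follows \citet{balakrishnan2011}, is the case of a complete binary tree of depth $L$ with pure clusters of equal size.

\subsection{Exact and almost exact recovery}

The error of a dendrogram is
\[
\err=\frac1N\ \max_{U\text{ planted cluster}}\ \min_{A\text{ node}}\ |A\triangle U| .
\]
Recovery is \emph{exact} if $\err=0$.
It is \emph{almost exact}, and the algorithm is \emph{consistent}, if $\err\to0$ in probability.
An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$.
Unless stated otherwise, constants depend only on $d$, $L$ and the limiting proportions.
The error turns out to be governed by
\[
\omega=\frac\delta\sigma\sqrt{\ln N}.
\]

\section{Recovery of the planted hierarchy by linkage methods}

We first give a limit that applies to every admissible linkage.
We then show that SL is far from this limit and that CL nearly attains it.
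All proofs are in the appendix.

\subsection{Admissible linkages}

Two objects that are each other's most similar neighbour are merged by any admissible linkage, whatever their types.
Counting such pairs gives the following bound.

\begin{proposition}[Lower bound for admissible linkages]\label{prop:lower}
Fix $\epsilon>0$ and let $\frac\delta\sigma\leq(2-\sqrt2-\epsilon)\sqrt{\ln N}$.
There is a constant $c>0$ such that, w.h.p., every admissible linkage has $\err\geq c\,e^{-3\omega}$.
In particular, exact recovery fails, and consistency requires $\omega\to\infty$.
\end{proposition}

The proposition concerns linkages applied to the similarities $w_{ij}$ themselves.
It does not cover methods that first compute new similarities, such as 4K--AL \citep{ghoshdastidar2019}.

\subsection{Single linkage (SL)}

SL attains the limit on exact recovery, but it becomes inconsistent as soon as it stops being exact.

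\begin{theorem}[Sharp threshold for SL]\label{th:sl}
Fix $\epsilon>0$.
If $\frac\delta\sigma\geq(2-\sqrt2+\epsilon)\sqrt{\ln N}$, then SL recovers the planted hierarchy exactly w.h.p.
If $\frac\delta\sigma\leq(2-\sqrt2-\epsilon)\sqrt{\ln N}$, then w.h.p.\ SL has $\err\geq c$ for a constant $c>0$.
\end{theorem}

\subsection{Complete linkage (CL)}

We now state the main result.

\begin{theorem}[Almost exact recovery of planted hierarchy by CL]\label{th:main}
There is a constant $c>0$ such that, if $\omega/(\ln\ln N)^2\to\infty$, then w.h.p.\ the dendrogram of CL satisfies
\[
\err\leq\exp\Big(-\frac{c\,\omega}{\ln\ln N}\Big).
\]
In particular, CL is consistent for every constant $\frac\delta\sigma>0$, and for $\frac\delta\sigma=(\ln N)^{-a}$ with any $a<\frac12$.
\end{theorem}

By Proposition~\ref{prop:lower}, the condition is optimal among admissible linkages up to the factor $(\ln\ln N)^2$.
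Below the threshold for exact recovery, the exponent of the error is optimal up to a factor $O(\ln\ln N)$.
The proof also shows that each partition $\cU_k$ is approximated by a single horizontal cut of the dendrogram.

A heuristic calculation, which the proof does not use, shows where the difficulty lies.
For constant $\frac\delta\sigma$, a fraction of about $e^{-\sqrt2k\omega}$ of the objects is first merged with an object at distance $k$.
At the end of the run, merges are decided by the very lowest similarities.
An object misplaced by a distance $k$ is then about $e^{2k\omega}$ times more likely to block a merge than a correctly placed one.
If such objects were spread evenly, they would multiply the number of blocking pairs by $e^{(2-\sqrt2)k\omega}$.
For $k\geq4$ this exceeds the factor $e^{2\omega}$ that separates sibling clusters.
So it is not enough to show that wrong merges are rare.
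One must also show that CL keeps their products away from the good clusters.

The proof has three parts.
First, we define the cost of a merge as minus the logarithm of its a priori probability.
Because $d$ is an ultrametric, the cost is a Lorentz product, and the compositions of the clusters are points of a hyperbolic space.
We show that CL nearly always merges clusters that are close in this space (Appendix~\ref{app:typical}).
Second, a potential function shows that such short steps cannot dilute the early mistakes into the good clusters.
As a result, almost all objects end up in $(\ln N)^{O(1)}$ clusters (Appendix~\ref{app:spread}).
Third, we show that two large pieces of a planted cluster can stay apart only by absorbing more clusters than are available (Appendix~\ref{app:end}).

The same tools give the threshold for exact recovery.

\begin{theorem}[Sharp threshold for exact recovery by CL]\label{th:exact}
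Fix $\epsilon>0$.
If $\frac\delta\sigma\geq(2-\sqrt2+\epsilon)\sqrt{\ln N}$, then CL recovers the planted hierarchy exactly w.h.p.
If $\frac\delta\sigma\leq(2-\sqrt2-\epsilon)\sqrt{\ln N}$, then w.h.p.\ it does not.
\end{theorem}

These results answer the question raised by \citet{ghoshdastidar2019}.
CL does have a much better guarantee than SL, but only for criteria that tolerate a few misplaced objects, such as the Rand index used in their experiments.

\section{Conclusion}

Complete linkage needs neither initial clusters nor preprocessing to be consistent under the planted hierarchical model, and it tolerates nearly as much noise as any admissible linkage.
Our results are asymptotic, and we have not tried to make the constants useful for moderate $N$.
We do not know whether the factor $(\ln\ln N)^2$ in Theorem~\ref{th:main} can be removed.
Hierarchies whose depth grows with $N$, and noise with other tails, also remain open.

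\appendix

\section{Proofs of the theoretical results}

\subsection{Notation and Gaussian estimates}

We take $\mu=0$ and $\sigma=1$, and write $\ell=\ln N$, so that $\omega=\delta\sqrt\ell$.
Throughout, $N$ is large.
The letters $c,C$ denote positive constants, $f\lesssim g$ means $f\leq Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$.
We write $u_\pm=\max\{\pm u,0\}$ and $\ln_+u=(\ln u)_+$.
Let $\Phi$ be the standard normal distribution function, $\tail=1-\Phi$, and
\[
h(u)=-\ln\tail(u),\qquad h_k(t)=h(t+k\delta),\qquad\text{so that}\qquad \Pb(w_{ij}\geq t)=e^{-h_{d(i,j)}(t)}.
\]
We use three facts about $h$.
\begin{itemize}
\item[(H1)] $h$ is convex, and $(\ln h)''$ and $(\ln h')''$ take values in $[-1,0]$.
\item[(H2)] $u\leq h'(u)\leq1+u_+$, and $\max\{u_-,\,c/(1+u_+)\}\leq(\ln h)'(u)\leq2+u_-$.
\item[(H3)] For $|u|\leq3\ell$, we have $h(u)=u_+^2/2+O(\ln\ell)$ and $\ln h(u)=-u_-^2/2+O(\ln\ell)$.
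\end{itemize}
For (H1), a direct calculation gives $h''=h'(h'-u)>0$ and $(\ln h')''=h''-1=-\mathrm{Var}(Z\mid Z>u)$, where $Z$ is standard normal.
The primitive $h$ of the log-concave function $h'$ is log-concave, and $e^{u^2/2}h(u)=\int_0^\infty e^{u^2/2}h'(u-s)\,ds$ is a mixture of log-convex functions.
Facts (H2) and (H3) follow from (H1), from $h'/h\geq\Phi'/\Phi$, and from the usual Gaussian tail bounds.
Log-concavity also gives
\begin{equation}\label{eq:mono}
\frac{h_l(t)}{h_l(\tau)}\leq\frac{h_k(t)}{h_k(\tau)}\qquad\text{for } l\leq k\text{ and } t\leq\tau .
\end{equation}

\subsection{Analysis of admissible linkages and of SL}

We number the types so that $d(1,2)=1$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Define $t\leq\sqrt{2\ell}$ by $\tail(t)=1/N$.
Call $(i,j)\in\cG_1\times\cG_2$ \emph{isolated} if $w_{ij}\geq t$ and all other similarities involving $i$ or $j$ are below $t$.
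The number $X$ of isolated pairs has $\Eb X\asymp N^2\tail(t+\delta)$, which tends to infinity because $t+\delta\leq(2-\epsilon)\sqrt\ell$.
Two distinct overlapping pairs cannot both be isolated.
For two disjoint pairs, the probability that both are isolated is at most $(1-1/N)^{-4}$ times the product of their probabilities.
By Chebyshev's inequality and (H2), w.h.p.
\[
X\geq\tfrac12\Eb X\gtrsim Ne^{-\delta(1+t+\delta)}\geq Ne^{-3\omega}.
\]
Let $(i,j)$ be isolated, and consider the first merge that involves $i$ or $j$, say of $\{i\}$ with $B$.
If $B\neq\{j\}$, then $W(\{i\},B)<t\leq W(\{i\},\{j\})$, which is impossible.
So a node $A$ with $|A|\geq2$ contains both objects of an isolated pair or neither, and $|A\triangle\cG_1|\geq X$.
A singleton differs from $\cG_1$ in at least $|\cG_1|-1$ objects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sl}]
As in \citet{ghoshdastidar2019}, we use the fact that the nodes of SL are the connected components of the graphs $G_t=\{ij:w_{ij}\geq t\}$.
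Recall that the random graph $G(n,p)$ is w.h.p.\ connected if $np\geq2\ln n$, and w.h.p.\ has a component with at least $n/2$ vertices if $np\geq2$ \citep{janson2000}.

\textbf{To prove exact recovery}, assume $\epsilon<1$ and take $t=(\sqrt2-\epsilon/2)\sqrt\ell-k\delta$.
A pair at distance at most $k$ is an edge of $G_t$ with probability at least $N^{-1+c(\epsilon)}$.
Any other pair is an edge with probability $o(N^{-2})$.
So w.h.p.\ the components of $G_t$ form the partition $\cU_k$.

\textbf{To prove the converse}, define $t$ by $\tail(t)=2/\min\{|\cG_1|,|\cG_2|\}$.
W.h.p.\ the subgraphs of $G_t$ induced by $\cG_1$ and by $\cG_2$ each have a component containing half of their vertices.
The edges between $\cG_1$ and $\cG_2$ are independent of these subgraphs, and $N^2\tail(t+\delta)\to\infty$.
So w.h.p.\ the two components are joined in $G_t$.
By Chebyshev's inequality, $\cG_1$ also contains at least $cN$ isolated vertices of $G_t$.
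Now let $A$ be a component of some $G_{t'}$.
If $t'\leq t$, then $A$ misses half of $\cG_1$ or contains half of $\cG_2$.
If $t'>t$, then $A$ contains at most one of the isolated vertices.
In both cases $|A\triangle\cG_1|\gtrsim N$.
\end{proof}

\subsection{Typical behaviour of CL}\label{app:typical}

From now on $W=W_{\rm CL}$.
If $\delta>5\sqrt\ell$, then w.h.p.\ every similarity is within less than $\delta/2$ of its mean, so CL passes through $\cU_0,\ldots,\cU_L$ \citep[proof of Theorem~1]{ghoshdastidar2019}.
We may therefore assume
\begin{equation}\label{eq:range}
(\ln\ell)^2=o(\omega)\qquad\text{and}\qquad\delta\leq5\sqrt\ell .
\end{equation}

\paragraph{Levels and windows.}
The \emph{level} of a merge of $A$ and $B$ is $W(A,B)$.
Levels decrease during the run, and w.h.p.\ they all lie in $[-(5L+3)\sqrt\ell,3\sqrt\ell]$.
Let $\cP_t$ be the partition obtained after all merges of level at least $t$.
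Distinct clusters $A,B\in\cP_t$ satisfy $W(A,B)<t$.
A node is \emph{alive} at $t$ if it is a singleton or is created at a level $\geq t$, and it is not merged at a level $>t$.

We use a grid of mesh $\ell^{-2}$ that starts at $2\ell$ and ends just below $-(5L+4)\sqrt\ell$, and we only consider levels in this range.
The $O(\ell^3)$ intervals between consecutive grid points are the \emph{windows}.
Almost surely no merge occurs at a grid point.
By (H2), each $h_k$ varies by a factor $1+O(\ell^{-3/2})$ within a window.

\paragraph{Compositions and cells.}
The \emph{composition} of a nonempty set is the vector $x\in\mathbb Z_{\geq0}^q$ that counts its objects of each type.
We write $|x|=\sum_rx_r$, and we compare compositions coordinatewise.
The \emph{diameter} of $x$ is the largest distance between two types present in it.
The \emph{cell} of a set is obtained by rounding each nonzero coordinate of its composition up to the nearest integer of the form $\lfloor(1+1/\ell)^j\rfloor$.
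This changes a coordinate by a factor of at most $1+1/\ell$.
There are $\poly$ cells.

\paragraph{Costs.}
For $x,y\in\mathbb R^q$, define the \emph{cost}
\[
H_t(x,y)=\sum_{r,s}x_ry_s\,h_{d(r,s)}(t),\qquad H_t(x)=H_t(x,x).
\]
We apply $H_t$ to sets through their compositions.
For fixed disjoint sets, $\Pb(W(A,B)\geq t)=e^{-H_t(A,B)}$.
A cost of order $O(\ell)$ changes by $O(1)$ if the sets are replaced by their cells or if $t$ moves within a window.
We use this without further mention.

Let $x(U)$ be the sum of $x_r$ over the types in $U$.
The classical decomposition of an ultrametric into partitions gives
\begin{equation}\label{eq:lorentz}
H_t(x,y)=h_L|x||y|-Q_t(x,y),\qquad Q_t(x,y)=\sum_{k=1}^L(h_k-h_{k-1})\sum_{U\in\cU_{k-1}}x(U)y(U).
\end{equation}
The form $Q_t$ is positive semidefinite.
So $x\mapsto(\sqrt{h_L}\,|x|,\,Q_t^{1/2}x)$ maps compositions to future timelike vectors of Minkowski space, and $H_t$ is their Lorentz product.
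The reverse Cauchy--Schwarz inequality \citep[Chapter~3]{ratcliffe2006} gives, for all compositions,
\begin{equation}\label{eq:rcs}
H_t(x,y)\geq\sqrt{H_t(x)H_t(y)},\qquad \sqrt{H_t(x+y)}\geq\sqrt{H_t(x)}+\sqrt{H_t(y)} .
\end{equation}

\begin{lemma}[Growth of costs]\label{lem:growth}
Let $x$ be a composition of diameter $k$ with $H_t(x)\leq\ell$. Then, for all $\tau\geq t$,
\[
H_\tau(x)\leq\poly\,H_t(x)\,\big(h_k(\tau)/h_k(t)\big)^2 .
\]
\end{lemma}

\begin{proof}
For $a,s\geq0$ let $\psi(a,s)=\frac12a^2-\frac12(a-s)_+^2$, which is nondecreasing in both arguments.
Put $s=\tau-t$ and $b=(t+k\delta)_-$.
By (H3), $\ln(h_k(\tau)/h_k(t))=\psi(b,s)+O(\ln\ell)$.
In a set of diameter $k$, every object is at distance $k$ from some object of the set, so $|x|h_k(t)\leq H_t(x)$.
Fix $l\leq k$ and put $a=(t+l\delta)_-$.
The number of ordered pairs at distance $l$ is at most
\[
\min\{|x|^2,\,H_t(x)/h_l(t)\}\leq\poly H_t(x)\,e^{\min\{b^2,\,a^2/2\}} .
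\]
Each of them contributes $h_l(\tau)\leq\poly e^{-(a-s)_+^2/2}$ to $H_\tau(x)$.
Finally,
\[
\min\{b^2,a^2/2\}-\tfrac12(a-s)_+^2\leq\psi(\sqrt2b,s)\leq\psi(\sqrt2b,\sqrt2s)=2\psi(b,s). \qedhere
\]
\end{proof}

The next proposition contains all the probability needed for Theorem~\ref{th:main}.

\begin{proposition}[Typical behaviour of CL]\label{prop:typical}
There is $S$ with $\ell\leq S\leq\poly$ such that the following hold w.h.p.
\begin{itemize}
\item[(P1)] For every $u\geq0$, at most $Se^u$ nodes $A$ satisfy $H_t(A)\leq u$ at some level $t$ at which they are alive.
\item[(P2)] Every merge of $A$ and $B$ at a level $\tau$ satisfies
\[
H_\tau(A,B)\leq\min\{H_\tau(A),\ell\}+\min\{H_\tau(B),\ell\}+\ln S\leq3\ell .
\]
Moreover, take any window, any cell $x$ and any $u\geq0$, and let $n(x)$ be the number of nodes with cell $x$ that are alive at some level of the window.
Then at most $Se^{-u}n(x)$ merges in the window join a node $B$ with cell $x$ to a node $A$ with $H_\tau(A,B)-H_\tau(A)\geq u$.
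\item[(P3)] Every object lies in at most $S$ nodes, and every node $A$ alive at $t$ has $H_t(A)\leq S$.
\item[(P4)] For every $t$, distinct clusters $A,B\in\cP_t$ satisfy $H_t(A\cup B)>1/S$.
\item[(P5)] If $t$ is a grid point and $A\in\cP_t$ is contained in $\cG_e$, then at most $S(1+|A|Nh_0(t))$ pairs in $A\times(\cG_e\setminus A)$ have similarity below $t$.
\end{itemize}
\end{proposition}

\begin{proof}
Each property gets weaker as $S$ grows, so we may prove them separately.
For (P1), (P4) and (P5) we use the multi-round exposure, or sprinkling, of random graph theory \citep{janson2000}.
Give each pair $ij$ an independent Poisson process on $\mathbb R$ whose expected number of points below $t$ is $h_{d(i,j)}(t)$, and realise $w_{ij}$ as its lowest point.
Let $\cF_s$ be generated by the points in $[s,\infty)$ and by the number of points below $s$ on each pair.
It determines $\cP_\tau$ for all $\tau\geq s$.
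Given $\cF_s$ and $t\leq s$, each point below $s$ on a pair at distance $l$ is below $t$ independently with probability $h_l(t)/h_l(s)$.

\textbf{We first count low points in unions of clusters.}
For a set $X$, let $E(X)$ be either the set of pairs inside $X$ at a given distance $l$, or the set of pairs at distance $l=0$ with an endpoint in $X$.
Let $\Pi_s(X)$ be the number of points below $s$ on $E(X)$.
If $X$ is a union of clusters of $\cP_\tau$, let $n_\tau(X)$ be their number.
We claim that w.h.p., for each of these choices of $E$, every grid point $s$ and every union $X$ of clusters of $\cP_s$,
\begin{equation}\label{eq:thin}
\frac{\Pi_s(X)}{h_l(s)}\leq\Big(1+\frac1\ell\Big)|E(X)|+\ell^{10}\max_{\tau\geq s}\frac{n_\tau(X)}{h_l(\tau)},
\end{equation}
where $\tau$ runs over grid points.

A binomial or Poisson variable with mean $m$ exceeds $(1+\beta)m+z$ with probability at most $e^{-\beta z}$, for $0<\beta\leq1$.
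Take $\beta=\ell^{-5}$ and $z=2\ell^6n$, so that this probability is $N^{-2n}$.
Let $s'$ be the grid point just below $s$.
Given $\cF_s$, the variable $\Pi_{s'}(X)$ is binomial, and at most $N^n$ sets $X$ have $n_s(X)=n$.
So w.h.p., for all $s$ and $X$,
\[
\frac{\Pi_{s'}(X)}{h_l(s')}\leq(1+\beta)\frac{\Pi_s(X)}{h_l(s)}+\frac{2\ell^6n_s(X)}{h_l(s')} .
\]
In the same way, $\Pi_{2\ell}(X)\leq(1+\beta)|E(X)|h_l(2\ell)+2\ell^6|X|$ for all $X$, and $\cP_{2\ell}$ consists of singletons.
Iterating over the $O(\ell^3)$ grid points gives~\eqref{eq:thin}.

Let $Z_s$ be the maximum, over grid points $\tau\geq s$, of the number of $A\in\cP_\tau$ with $H_\tau(A)\leq1$.
Let $x$ be a cell of diameter $k$, and let $t\leq s$ satisfy $H_t(x)\leq\ell$.
Suppose that $X$ is a disjoint union of $n$ sets, each of composition at most $x$ and each a union of clusters of $\cP_s$.
By~\eqref{eq:rcs}, $n_\tau(X)\leq n\sqrt{H_\tau(x)}+Z_s$.
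We multiply~\eqref{eq:thin} by $h_l(t)$, sum over $l\leq k$, and use~\eqref{eq:mono} and Lemma~\ref{lem:growth}.
On the $\cF_s$-measurable event that~\eqref{eq:thin} holds at $s$, this gives
\begin{equation}\label{eq:expected}
\Eb\big[\#\text{points below $t$ on pairs inside }X\,\big|\,\cF_s\big]\leq\Big(1+\frac1\ell\Big)\frac{n^2H_t(x)}2+\poly(n+Z_s).
\end{equation}

\textbf{To prove (P1)}, fix a grid point $t$ and a cell $x$ of diameter $k$ with $H:=H_t(x)\leq\ell$.
Since $h_k(t)\leq\ell$ and $h_k(2\ell)\geq\ell^2$, there is a grid point $s>t$ with $\ell\leq h_k(s)/h_k(t)\leq2\ell$.
By Lemma~\ref{lem:growth}, $H_s(x)\leq\poly$.
Condition on $\cF_s$, assume that~\eqref{eq:thin} holds at $s$, and put $n=\lceil\ell^{C}e^H(1+\sqrt{Z_s})\rceil$ for a large constant $C$.

A \emph{candidate} is a family of $n$ disjoint nonempty sets, each of composition at most $x$ and each a union of clusters of $\cP_s$.
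A candidate uses at most $m=\poly n+Z_s$ clusters of $\cP_s$, so there are at most $e^{3\ell m}$ candidates.
For two members of a candidate, let $Y$ be the conditional expectation of the number of points below $t$ between them.
By~\eqref{eq:mono}, each of their points below $s$ is below $t$ with probability at most $1/\ell$.
Hence they have no point below $t$ with probability at least $e^{-(1+2/\ell)Y}$.
By~\eqref{eq:expected}, the average of $Y$ over the $\binom n2$ pairs of members is at most $H+O(1)$.
These pairs behave independently.
By Jensen's inequality, the probability that all of them have a point below $t$ is at most
\[
\exp(-c\,n^2e^{-H})\leq\exp\big(-c\,\ell^C\max\{n,Z_s\}\big)\leq N^{-1}e^{-3\ell m},
\]
if $C$ is large enough.
But $n$ clusters of $\cP_t$ of composition at most $x$ would form a candidate in which every two members have a point below $t$.
So w.h.p., for all such $t$ and $x$, there are fewer than $n$ of these clusters.

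Summing over the cells of cost at most $2$ shows that $Z=\max_sZ_s$ satisfies $Z\leq\poly(1+\sqrt Z)$, so $Z\leq\poly$.
Thus $\cP_t$ has at most $\poly e^{H_t(x)}$ clusters of composition at most $x$, a bound that is trivial when $H_t(x)>\ell$.
The nodes of composition at most $x$ that are alive in the window below $t$ form a binary forest on these clusters, so they are at most twice as many.
Summing over windows and cells gives (P1) for $u\leq\ell$.
For larger $u$ it is trivial.

\textbf{To prove (P2)}, fix a window $[t',t]$ and two cells $x',x$.
Consider the partition $\cP_t$ and the partitions obtained after each merge in the window.
List, in order of first appearance, the pairs $(A,B)$ of distinct clusters with cells $x'$ and $x$ that occur together in one of these partitions.

At the stage where a pair first appears, condition on the sequence of partitions so far and on all similarities inside the current clusters.
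If the stage is $\cP_t$, condition also on the next merge being below $t$.
The past levels are then known.
The conditioning constrains the similarities between the current clusters only by requiring that certain minima of them lie below known values, which is a decreasing event.
The event $W(A,B)\geq t'$ is increasing.
Under a product measure, an increasing and a decreasing event are negatively correlated \citep{harris1960}.
So the conditional probability that $W(A,B)\geq t'$ is at most
\[
\pi:=\exp\big(-(1+1/\ell)^{-2}H_{t'}(x',x)\big).
\]
The expected number of merges among the first $2^i$ pairs of the list is therefore at most $2^i\pi$.
We apply Markov's inequality and a union bound over the $\poly$ choices of the window, the cells and $i$.
Since the list has at most $n(x')n(x)$ entries, w.h.p.\ the number of merges between the two cells in the window is always at most $\poly\pi\,n(x')n(x)$.

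Suppose that such a merge occurs, at level $\tau$.
As there are fewer than $2N$ nodes, $H_\tau(A,B)\leq3\ell$, and hence $\pi\lesssim e^{-H_\tau(A,B)}$.
By (P1), $n(x')\leq\poly e^{\min\{H_\tau(A),\ell\}}$, and the same holds for $x$ and $B$.
This gives the first claim.
Summing over $x'$ gives the second.

\textbf{To prove (P3)}, take a window $[t',t]$ and a cluster of $\cP_{t'}$.
It contains at most $\poly$ clusters of $\cP_t$ with $H_t\leq1$.
Suppose that it contains $n\geq2$ others.
Some merge in the window joins two nodes that contain $n_1\geq1$ and $n_2\geq1$ of these, with $n_1+n_2=n$.
By~\eqref{eq:rcs} and (P2), $n-1\leq n_1n_2\leq4\ell$.
So an object takes part in at most $\poly$ merges per window, and in at most $\poly$ merges overall.
Next, if $A$ and $B$ merge at a level at least $t$, then~\eqref{eq:rcs} and (P2) give $H_t(A\cup B)\leq\max\{H_t(A),H_t(B)\}+9\ell$.
By induction, a node alive at $t$ has cost at most $h_0(t)+9\ell\cdot\poly\leq\poly$.

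\textbf{To prove (P4)}, fix a cell $x$ of diameter $k$, and let $s$ be the highest grid point with $H_s(x)\leq1$.
If there is none, there is nothing to prove for $x$.
Otherwise $H_s(x)\geq\frac12$.
Let $X$ be the union of the at most $\poly$ clusters of $\cP_s$ of composition at most $x$.
By~\eqref{eq:expected} with $t=s$, it contains at most $\poly$ points below $s$.
Define $t^*$ by $h_k(t^*)=\ell^{-C}h_k(s)$.
For large $C$, w.h.p.\ and for all cells, none of these points is below $t^*$.

Now suppose that distinct $A,B\in\cP_t$ have $H_t(A\cup B)\leq1/S$, and let $x$ be the cell of $A\cup B$.
Then $t<s$, and Lemma~\ref{lem:growth} gives $t<t^*$ if $S$ is a large enough power of $\ell$.
Since $A\cup B\subseteq X$, we get $W(A,B)\geq t$, a contradiction.

\textbf{To prove (P5)}, apply~\eqref{eq:thin} with $X=A$, $s=t$ and the second choice of $E(X)$.
Since $n_\tau(A)\leq|A|\sqrt{h_0(\tau)}+Z$, property (P3) gives $n_\tau(A)h_0(t)/h_0(\tau)\leq\sqrt{H_t(A)}+Z\leq\poly$.
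\end{proof}

From now on we assume that (P1)--(P5) hold and that all levels are at most $3\sqrt\ell$.

\subsection{Misplaced objects do not spread}\label{app:spread}

Define
\[
\rho_k(t)=\frac{h_k(t)}{h_0(t)},\qquad \gamma(t)=1-\frac1{\rho_1(t)},\qquad K(t)=N\sqrt{h_0(t)},\qquad \nu=\frac\omega{100}\leq\frac\ell{20}.
\]
By (H1), $\rho_k$ and $\gamma$ increase as $t$ decreases, and $\rho_k\leq\rho_1^k$.
By (H1)--(H3) and (P3), for $t\leq3\sqrt\ell$ and every node $A$ alive at $t$,
\begin{equation}\label{eq:basic}
\rho_1-1\geq\delta(\ln h)'(t)\gtrsim\delta(t_-+\ell^{-1/2}),\qquad
\ln K=\ell-\frac{t_-^2}4+O(\ln\ell),\qquad
|A|\leq\frac{SN}{K}.
\end{equation}
Let $t_3=-(2+o(1))\sqrt\ell$ be the highest grid point with $K(t_3)\leq\ell^{-2}$.
This subsection proves the following statement.

\begin{proposition}[Few clusters cover almost all objects]\label{prop:cover}
There are at most $\poly$ clusters of $\cP_{t_3}$ that together contain all but $Ne^{-c\omega}$ objects.
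\end{proposition}

It suffices to cover the objects of one fixed type $e$.
We measure the impurity of a set by
\[
y_t(A)=\frac1{|A|}\sum_{i\in A}\big(\rho_{d(i,e)}(t)-1\big).
\]
When two sets are merged, their impurities are averaged with weights proportional to their sizes.
The ultrametric inequality gives
\begin{equation}\label{eq:costy}
H_t(A)\leq|A|^2h_0(t)\big(1+2y_t(A)\big).
\end{equation}
For a merge at level $\tau$, name the two nodes so that $H_\tau(A)\leq H_\tau(B)$.
The \emph{base} of the merge is $a=H_\tau(A)$, and its \emph{excess} is $u=H_\tau(A,B)-a\geq0$.

\begin{lemma}[Merged nodes are alike]\label{lem:alike}
Consider a merge, and evaluate all quantities at its level.
\begin{itemize}
\item[(a)] If $a\geq1$, then $|A|/|B|$ and $(1+y(A))/(1+y(B))$ lie between $(6\ell)^{-2}$ and $(6\ell)^2$.
\item[(b)] If $\varepsilon:=\sqrt{u/(\gamma a)}\leq1$, then $|A|\asymp|B|$ and $|y(A)-y(B)|\lesssim\varepsilon\big(\gamma+\min\{y(A),y(B)\}\big)$.
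\end{itemize}
\end{lemma}

\begin{proof}
The hyperbolic distance $r$ between $A$ and $B$ is given by $\cosh r=H(A,B)/\sqrt{H(A)H(B)}$.
By~\eqref{eq:rcs}, both $\cosh r$ and $\sqrt{H(B)/H(A)}$ are at most $1+u/a$.
Let $p$ be any future timelike vector.
By the triangle inequality in hyperbolic space, the Lorentz products $\langle A,p\rangle/\sqrt{H(A)}$ and $\langle B,p\rangle/\sqrt{H(B)}$ differ by a factor of at most $e^r$.
For $p$ the time axis, $\langle A,p\rangle=\sqrt{h_L}|A|$.
For $p$ the image of a single object of type $e$, $\langle A,p\rangle=|A|h_0(1+y(A))$.
So the sizes differ by a factor of at most $e^r(1+u/a)$, and the values of $1+y$ by a factor of at most $e^{2r}$.

If $a\geq1$, then $1+u/a\leq3\ell$ by (P2), which gives (a).
If $\varepsilon\leq1$, then $r\leq\sqrt{2u/a}\leq\sqrt2\varepsilon$.
This gives $|A|\asymp|B|$, and also the rest of (b) when $\gamma\geq\frac12$.
Suppose that $\gamma<\frac12$, so that $\rho_k-1\lesssim\gamma$ for all $k$.
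Let $f,f'$ be the compositions of $A,B$ divided by their sizes.
By~\eqref{eq:lorentz},
\[
\gamma h_1\|f-f'\|_2^2\leq Q(f-f',f-f')=2H(f,f')-H(f)-H(f')\leq2(\cosh r-1)h_L\leq2\gamma\varepsilon^2h_L .
\]
Hence $\|f-f'\|_2\lesssim\varepsilon$ and $|y(A)-y(B)|\lesssim\gamma\varepsilon$.
\end{proof}

By (P2), at most $\poly Ne^{-u}$ merges have excess at least $u$.
By (P3), the sizes of all nodes sum to at most $SN$.
With (P2) and Lemma~\ref{lem:alike}(a), this gives
\begin{equation}\label{eq:excess}
\sum_{\text{merges with base}\,\geq1\text{ and excess}\,\geq u}|A\cup B|\leq\poly Ne^{-u}.
\end{equation}

\paragraph{The potential.}
Let $\lambda=\ln(\ell^9S^2)\asymp\ln\ell$.
We use a constant $\theta\in(0,\frac1{32})$, fixed later, and a constant $R\geq256$ that depends on $\theta$.
A merge at level $\tau$ is \emph{cheap} if its base is at most
\[
\kappa(\tau)=R\lambda+\tfrac1{16}\ln_+\big(K(\tau)e^{-\nu}\big).
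\]
By~\eqref{eq:basic}, $\kappa(\tau)\geq\ell/25$ for $\tau\geq-\sqrt\ell$.
By (P1),
\begin{equation}\label{eq:cheap}
\text{the window containing $\tau$ has at most }\poly\max\{1,K(\tau)e^{-\nu}\}^{1/16}\text{ cheap merges.}
\end{equation}
For $1\leq m\leq N$, put
\[
\zeta(m)=R\lambda+\min\big\{\ln m,\ \ln_+(Ne^{-\nu}/m)\big\},\qquad
\Gamma(m)=\exp\Big(\sqrt R\,\lambda\int_m^N\frac{dm'}{m'\zeta(m')}\Big),
\]
and extend $\Gamma$ continuously by constants outside $[1,N]$.
We have $\ln\Gamma(1)\leq2\sqrt R\lambda\ln\ell+\nu/\sqrt R$.
So by~\eqref{eq:range},
\begin{equation}\label{eq:Gamma}
1\leq\Gamma\leq e^\nu,\qquad\text{and}\qquad 1\leq\Gamma(m)/\Gamma(m')\leq(m'/m)^{1/16}\quad\text{for }m\leq m'.
\end{equation}

A \emph{phase} consists of an interval $J\subseteq[-3\sqrt\ell,3\sqrt\ell]$ with endpoints on the grid, a number $V\in[4,\ell^3]$, and two positive continuous functions $z$ and $D$ on $J$.
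We write $v_t(A)=y_t(A)/z(t)$ and require the following.
\begin{itemize}
\item[(R1)] $\theta\gamma\leq z\leq\ell^7$. Within a window, $D$ and the functions $(\rho_k-1)/z$ vary by a factor $1+o(1)$.
\item[(R2)] As $t$ decreases, $v_t(A)$ does not decrease.
\item[(R3)] As $t$ decreases, $D(t)v_t(A)$ does not increase while $A$ is an alive node with $v_t(A)\leq8V$.
\end{itemize}
Fix a smooth concave function $\chi$ with $\chi(v)=v$ on $[0,1]$ and $\chi=\frac32$ on $[2,\infty)$.
The \emph{potential} of a node is
\[
\varphi_t(A)=|A|\,\Gamma(|A|)\,D(t)\,g(v_t(A)),\qquad\text{where}\qquad g(v)=\Big(\chi(v)-\frac{v-\chi(v)}{4V}\Big)_+ .
\]
The function $g$ equals $v$ on $[0,1]$, is at least $\frac12$ on $[1,2V]$, is convex on $[2,\infty)$, and vanishes on $[8V,\infty)$.
Moreover $g(v)\leq\min\{v,\frac32\}$, the ratio $g(v)/v$ is nonincreasing, and $|g''|\lesssim1$ on $[0,3]$.
Thus the potential counts the misplaced objects in nearly pure clusters and ignores very impure clusters.
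The factor $D$ offsets the growth of $v_t$, and $\Gamma$ offsets the concavity of $g$ on $[1,2]$.

A merge in $J$ is \emph{critical} if $\min\{v(A),v(B)\}<2$ and $\max\{v(A),v(B)\}>1$.
A critical merge is \emph{exceptional} if it is cheap, or if one of $v(A),v(B)$ lies outside $[1/V,V]$.
Put
\[
\Psi_0=\sum_{A\in\cP_{\max J}}\varphi_{\max J}(A),\qquad
\Psi_{\rm ex}=\sum_{\text{exceptional merges}}|A\cup B|\,\Gamma(|A\cup B|)\,D(\tau).
\]
Consider an object whose cluster has $v<1$ at the start of the phase.
It \emph{escapes} at the highest level in $J$ at which an alive node $Y$ containing it has $v\geq1$, if there is such a level.
We call $Y$ an \emph{exit node} and denote this level by $t_Y$.

\begin{lemma}[Barrier lemma]\label{lem:barrier}
If $R$ is large enough in terms of $\theta$, then in every phase
\[
\sum_{A\in\cP_{\min J}}\varphi_{\min J}(A)+\sum_{\text{exit nodes }Y}|Y|\,\Gamma(|Y|)\,D(t_Y)\leq\poly(\Psi_0+\Psi_{\rm ex}).
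\]
Moreover, every exit node $Y$ is created by an exceptional merge or has $v_{t_Y}(Y)\in[1,V]$.
\end{lemma}

\begin{proof}
The \emph{gain} of a merge is $\varphi_\tau(A\cup B)-\varphi_\tau(A)-\varphi_\tau(B)$.
Let $\Psi$ be $\Psi_0$ plus the sum of all positive gains in the phase.
By (R2) and (R3), the potential of a node does not increase while it is alive.
Let $\varphi^*(A)$ be its first value in the phase.
By induction along the dendrogram, the values $\varphi^*$ of pairwise disjoint nodes sum to at most $\Psi$.
Nodes with the same number of ancestors are disjoint, so (P3) gives
\begin{equation}\label{eq:allnodes}
\sum_{A\text{ alive in the phase}}\varphi^*(A)\leq S\Psi .
\end{equation}
A merge that is not critical has no positive gain, because $g$ is convex on $[0,1]$ and on $[2,\infty)$ and $\Gamma$ is nonincreasing.
The exceptional merges gain at most $\frac32\Psi_{\rm ex}$ in total.
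It remains to treat the critical merges that are not exceptional.

\textbf{Those with excess $u\leq\lambda$ have no positive gain.}
We first show that $\gamma a\gtrsim\zeta(|A|)$, with a constant that does not depend on $R$.
Suppose that $\gamma\geq\frac12$.
The merge is critical, so Lemma~\ref{lem:alike}(a) and (R1) give $y(A)\leq\ell^{10}$.
Then~\eqref{eq:costy} and $a\geq1$ give $N/|A|\leq\ell^6K$, and so $\zeta(|A|)\lesssim\kappa(\tau)<a$.
Suppose instead that $\gamma<\frac12$.
By~\eqref{eq:basic}, we have $\tau\geq-\sqrt\ell$, hence $a\geq\ell/25$ and
\[
\gamma a\gtrsim\delta\ell(\tau_-+\ell^{-1/2})\geq\tau_-^2+\omega\gtrsim\ln|A|+R\lambda\geq\zeta(|A|).
\]
In both cases $\varepsilon^2\lesssim\lambda/\zeta(|A|)\leq1/R$.
For large $R$, Lemma~\ref{lem:alike}(b) and (R1) give $|v(A)-v(B)|\lesssim\varepsilon/\theta$, and both values lie in $[\frac12,3]$, where $g\geq\frac12$.
By Taylor's formula,
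\[
|A\cup B|\,g(v(A\cup B))\leq\exp\Big(\frac{C\lambda}{\theta^2\zeta(|A|)}\Big)\Big(|A|\,g(v(A))+|B|\,g(v(B))\Big).
\]
On the other hand, $|A|\asymp|B|$ implies
\[
\Gamma(|A\cup B|)\leq\exp\Big(-\frac{c\sqrt R\,\lambda}{\zeta(|A|)}\Big)\min\{\Gamma(|A|),\Gamma(|B|)\}.
\]
So the gain is not positive once $c\sqrt R\geq C/\theta^2$.

\textbf{Those with excess $u>\lambda$ gain at most $\Psi/2$ in total.}
By Lemma~\ref{lem:alike}(a), such a merge gains $O(\ell^2)\,|B|\Gamma(|B|)D(\tau)$.
Let $B'$ be any node that has the same cell as $B$ and is alive at some level of the same window.
By (R1), it has $v(B')\in[\frac1{2V},2V]$ at that level, so $\varphi^*(B')\gtrsim|B|\Gamma(|B|)D(\tau)/V$.
The gain is therefore $O(\ell^5)\,\varphi^*(B')$ for every such $B'$.
By (P2), the total gain for one window and one cell is $O(\ell^5Se^{-\lambda})\sum_{B'}\varphi^*(B')$.
Summing over cells and windows and using~\eqref{eq:allnodes}, we get $O(\ell^8S^2e^{-\lambda})\Psi\leq\Psi/2$.

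We conclude that $\Psi\leq2\Psi_0+3\Psi_{\rm ex}$, which bounds the first sum in the lemma.
An exit node either reaches $v=1$ continuously or is created by a critical merge.
This proves the last assertion.
Exit nodes created by exceptional merges contribute at most $\Psi_{\rm ex}$ to the second sum.
The others have $g\geq\frac12$ at $t_Y$, so they contribute at most $2S\Psi$ by~\eqref{eq:allnodes}.
\end{proof}

When $\delta$ is small, we also need to know that the potential is small at the start.
Call a composition \emph{mixed} if it contains more than one type, and let $\Delta(x)=|x|^{-2}\sum_{r,s}x_rx_s\,d(r,s)$.
The next lemma says that early clusters are rarely both mixed and nearly pure.

\begin{lemma}[Early mistakes are not diluted]\label{lem:early}
Let $\delta\leq\ell^{1/3}$, fix $\xi\in(0,1)$, and let $t_1$ be the lowest grid point above $\xi\sqrt\ell$.
The nodes created above $t_1$ have size bounded in terms of $\xi$.
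At most $Ne^{o(\omega)}(2\Delta(x))^{\omega/2}$ of them have a given mixed composition $x$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\xi$.
For $t_1\leq\tau\leq3\sqrt\ell$, we have $h_0=(1+o(1))\tau^2/2$ and $h_k-h_0=(1+o(1))k\delta\tau=O(\omega)=o(\ell)$.
So (P2) bounds the sizes, and the cells are the compositions themselves.

We use induction on $|x|$, and treat separately each of the boundedly many ways to split $x$ between the merged nodes $A$ and $B$.
Merges with $|A|\neq|B|$ have excess at least $c\ell$.
By (P1), at most $SN^{2/3}$ merges have base at most $2\ell/3$.
These two kinds number at most $N^{1-c}$, which is below the claimed bound because $\omega=o(\ell)$.
The remaining merges have $|A|=|B|=m$ and $m\tau\geq\sqrt\ell$.

Rename the two nodes so that $\Delta(A)\leq\Delta(B)$.
If $\Delta(B)=0$, then $\Delta(x)\geq\frac12$ and the bound is trivial.
If $0<\Delta(B)\leq\Delta(x)$, it follows from the induction hypothesis, since $B$ is merged only once.
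So let $\Delta(B)>\Delta(x)$, and let $\Delta(A,B)$ be the mean distance between $A$ and $B$.
Identity~\eqref{eq:lorentz}, with $k$ in place of $h_k$, gives $2\Delta(A,B)\geq\Delta(A)+\Delta(B)$.
Since $4\Delta(x)=\Delta(A)+\Delta(B)+2\Delta(A,B)$, it follows that
\[
\Delta(A,B)-\Delta(A)\geq\tfrac12\big(\Delta(B)-\Delta(A)\big)\geq\Delta(B)-\Delta(x).
\]
A mixed composition has $\Delta(x)\geq1/|x|=1/(2m)$. Therefore
\begin{align*}
H_\tau(A,B)-H_\tau(A)&=\delta\tau m^2\big(\Delta(A,B)-\Delta(A)\big)+o(\omega)\\
&\geq\omega m\big(\Delta(B)-\Delta(x)\big)-o(\omega)\geq\frac\omega2\ln\frac{\Delta(B)}{\Delta(x)}-o(\omega).
\end{align*}
The claim follows from (P2) and the induction hypothesis for the composition of $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
We call the signal \emph{weak} if $\delta\leq\ell^{1/3}$, and \emph{strong} otherwise.
For a weak signal, we start at the level $t_1$ of Lemma~\ref{lem:early}, use two phases, and take
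\[
D(t)=e^{2L\delta(t+3\sqrt\ell)}\in[1,e^{12L\omega}].
\]
For a strong signal, we start at the highest grid point $t_2$ below $-\ell^{1/4}$, use only the second phase, and take $D=K^{3/4}$.

\textbf{Few objects are in mixed clusters at the starting level.}
Every mixed cluster contains a merge of two unmixed nodes of different types.
Such a merge has $u\geq(\rho_1-1)a$.
By~\eqref{eq:basic}, it has either $a\leq\ell/2$ or $u\gtrsim\omega$.
So there are at most $S\sqrt N+\poly Ne^{-c\omega}$ such merges.
At the starting level, clusters have size $e^{o(\omega)}$, by Lemma~\ref{lem:early} or by~\eqref{eq:basic}.
Hence at most $Ne^{-c\omega}$ objects lie in mixed clusters, for a smaller $c$.
All other objects of $\cG_e$ lie in clusters with $y=0$.

\textbf{First phase (weak signal only).}
Take $z=\theta(\rho_1-1)$, $V=4$ and $J=[t_2,t_1]$, where $t_2$ is the highest grid point with $z(t_2)\geq8\ell^6$.
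We have $-\sqrt\ell\leq t_2<t_1$, because $\rho_1(t_1)\to1$ and $\ln\rho_1(1-\sqrt\ell)\geq\omega/2$.
For $k\geq1$,
\[
\frac{\rho_k-1}{\rho_1-1}=\frac{\int_0^{k\delta}h'(t+s)\,ds}{\int_0^{\delta}h'(t+s)\,ds},
\]
and by (H1) the logarithmic derivative of this ratio lies in $[-k\delta,0]$.
So (R1)--(R3) hold.

If a cluster has positive potential, the fraction of its objects outside $\cG_e$ lies in $(0,32\theta)$.
It is then mixed, with $\Delta\leq64L\theta$.
By Lemma~\ref{lem:early} and~\eqref{eq:Gamma},
\[
\Psi_0\leq Ne^{\nu+12L\omega+o(\omega)}(128L\theta)^{\omega/2}.
\]
We fix $\theta$, depending only on $L$, so that $\Psi_0\leq Ne^{-\omega}$ for every fixed $\xi$ and large $N$.
This also fixes $R$.

In this phase $K\geq N^{3/4-o(1)}$ and $\Gamma D=N^{o(1)}$.
By~\eqref{eq:basic} and~\eqref{eq:cheap}, the cheap merges contribute at most $\sqrt N$ to $\Psi_{\rm ex}$.
Any other exceptional merge has $a\geq\ell/25$ and $|v(A)-v(B)|\geq\frac34$, so $\varepsilon\gtrsim\theta$ by Lemma~\ref{lem:alike}(b).
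Since $\gamma\geq\gamma(t_1)\geq\delta/(\xi\sqrt\ell)$, its excess is at least $c\theta^2\omega/\xi$, where $c$ does not depend on $\xi$.
By~\eqref{eq:excess}, we can fix $\xi$ so small that $\Psi_{\rm ex}\leq Ne^{-\omega}$.

By Lemma~\ref{lem:barrier}, at most $Ne^{-\omega/2}$ objects escape, and
\begin{equation}\label{eq:handover}
\sum_{A\in\cP_{t_2}:\ y_{t_2}(A)\leq z(t_2)}|A|\,\Gamma(|A|)\,D(t_2)\,y_{t_2}(A)\leq Ne^{-\omega/2}.
\end{equation}
Hence, for a weak signal as for a strong one, all but $Ne^{-c\omega}$ objects of $\cG_e$ lie in clusters of $\cP_{t_2}$ with $y<\ell^3$.

\textbf{Second phase.}
Take $z=V=\ell^3$ and $J=[t,t_2]$, where $t\geq t_3$ is any grid point with $K(t)\leq e^\nu$.
By~\eqref{eq:basic}, $t\leq-1.9\sqrt\ell$.
Since $\rho_1(t_2)\to\infty$, the logarithmic derivative of $\rho_k-1$ lies in $[-(1+o(1))k\delta,0]$ on $J$, by (H1).
This gives (R1) and (R2).
For a weak signal it also gives (R3), and~\eqref{eq:handover} gives $\Psi_0\leq Ne^{-\omega/2}$, because the potential vanishes when $y\geq8\ell^6$.

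For a strong signal, let $A$ be alive at $\tau\in J$ with $y_\tau(A)\leq8\ell^6$, and suppose that it contains an object at distance $k\geq1$ from $e$.
Then $\rho_k\leq1+8\ell^6|A|\leq\poly h_0^{-1/2}$.
By (H3), $(\tau+k\delta)_-^2\geq\tau^2/2-O(\ln\ell)$, so $k\delta\leq0.3|\tau|$.
The logarithmic derivative of $D$ is at least $\frac38|\tau|$ by (H2), which gives (R3).
At $\tau=t_2$ the inequality $k\delta\leq0.3|\tau|$ is false, so $\Psi_0=0$.

By Lemma~\ref{lem:alike}(a), a critical merge that is not cheap has $y(A),y(B)\in[1,\ell^6]$.
So every exceptional merge is cheap.
For $\tau\in J$, we have $D(\tau)/D(t)\leq(K(\tau)/K(t))^{3/4}$.
For a weak signal, this holds because $\ln(K(\tau)/K(t))\gtrsim\sqrt\ell\,(\tau-t)$ by (H2), while $\delta=o(\sqrt\ell)$.
Put $F=\frac NK\,\Gamma(\frac NK)\,D$.
By~\eqref{eq:basic}, \eqref{eq:cheap} and~\eqref{eq:Gamma}, the window containing $\tau$ contributes to $\Psi_{\rm ex}$ at most
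\[
\poly\Big(\frac{K(\tau)}{K(t)}\Big)^{\frac1{16}}F(\tau)\leq\poly\Big(\frac{K(\tau)}{K(t)}\Big)^{\frac1{16}-1+\frac1{16}+\frac34}F(t)\leq\poly F(t).
\]
Also $\Psi_0\leq F(t)$, since $F(t)\geq Ne^{-\nu}$ for a weak signal.
An exit node has $D(t_Y)\geq D(t)$ and $\Gamma(|Y|)\geq\Gamma(N/K(t))/S$.
So Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:exits}
\sum_{\text{exit nodes with }t_Y\geq t}|Y|\leq\poly\frac N{K(t)} .
\end{equation}

\textbf{We now build the cover.}
Applying~\eqref{eq:exits} at the highest grid point with $K\leq e^\nu$ shows that at most $\poly Ne^{-\nu}$ objects escape above it.
We discard them.
Consider a later window, with lower endpoint $t\geq t_3$.
By~\eqref{eq:cheap} and (P1), at most $\poly$ of its exit nodes are created by cheap merges or have $H_{t_Y}(Y)\leq1$.
The others have $y\leq\ell^6$ and cost above $1$, so by~\eqref{eq:costy} their size is at least $\ell^{-4}N/K(t)$.
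By~\eqref{eq:exits}, there are at most $\poly$ of them.
Thus the objects that escape in the later windows lie in at most $\poly$ clusters of $\cP_{t_3}$.
Finally, an object that starts the phase with $v<1$ and never escapes lies in a cluster of $\cP_{t_3}$ of cost at most $K(t_3)^2(1+2\ell^3)\leq1$.
By (P1), there are at most $3S$ such clusters.
\end{proof}

\subsection{Almost exact recovery by CL}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:cover}, there are $M\leq\poly$ clusters of $\cP_{t_3}$ that cover all but $Ne^{-c_0\omega}$ objects, and we may take $c_0\leq\frac1{30}$.
Let $\alpha=c_1\omega/\ln\ell$, where the small constant $c_1$ is chosen below.
By~\eqref{eq:range}, $e^\alpha$ exceeds every fixed power of $\ell$.

Fix $k<L$ and $U\in\cU_k$.
Put $C_0=5L+6$ and consider the levels
\[
t(s)=t_3-\Big(k+\frac1{10}\Big)\delta+\frac s{\sqrt\ell},\qquad\text{for }s\geq0\text{ with }2\alpha+C_0s\leq\frac{c_0\omega}2 .
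\]
Larger values of $s$ correspond to earlier stages of the run.
In this range $s/\sqrt\ell\leq\delta/20$, so $t(s)\leq t_3$.
Since $N^2h(t_3)\asymp\ell^{-4}$, fact (H2) gives
\begin{equation}\label{eq:gap}
N^2h_k(t(s))\leq e^{-\omega/20},\qquad N^2h_{k+1}(t(s))\geq e^{\omega/20},\qquad h_l(t(s))\leq e^{C_0s}h_l(t(0))\ \text{ for all }l.
\end{equation}
Define the \emph{load} of a set by $b_s(A)=\sum_{i\in A\setminus U}h_{d(i,U)}(t(s))$, where $d(i,U)\geq k+1$ is the common distance from $i$ to the objects of $U$.
By the ultrametric inequality and~\eqref{eq:gap},
\begin{equation}\label{eq:load}
|A\cap U|\,b_s(A)\leq H_{t(s)}(A)\leq e^{-\omega/20}+2|A|\,b_s(A),\qquad |A\setminus U|\leq N^2e^{-\omega/20}\,b_s(A).
\end{equation}
Call a cluster $Y\in\cP_{t(0)}$ \emph{large} if $|Y\cap U|\geq Ne^{-\alpha}$.
By (P3) and~\eqref{eq:load}, a large cluster satisfies
\begin{equation}\label{eq:large}
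b_0(Y)\leq Se^\alpha/N\qquad\text{and}\qquad|Y\setminus U|\leq\tfrac12Ne^{-c_0\omega}.
\end{equation}
The clusters that are not large contain at most $MNe^{-\alpha}+Ne^{-c_0\omega}$ objects of $U$ in total.
So a large cluster exists, and if it is unique, it differs from $U$ in at most $Ne^{-\alpha/2}$ objects.
It therefore suffices to prove uniqueness.

Suppose that $Y\neq Y'$ are both large.
Let $X=Y\cup Y'$.
We call the clusters of $\cP_{t(s)}$ inside $X$ the \emph{pieces at $s$}, and denote their number by $n(s)$.

\textbf{The number of pieces is at most $M+1$.}
A piece at $s$ is \emph{tiny} if its size is at most $Ne^{-2\alpha-C_0s}$.
By~\eqref{eq:gap} and~\eqref{eq:large}, $b_s(X)\leq2Se^{\alpha+C_0s}/N$.
By~\eqref{eq:load}, the union of two tiny pieces would cost at most $e^{-\omega/20}+8Se^{-\alpha}<1/S$, contradicting (P4).
So at most one piece is tiny.
Every other piece has more than $Ne^{-c_0\omega/2}$ objects.
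It therefore contains one of the $M$ covering clusters, and by~\eqref{eq:large} at least half of it lies in $U$.
In particular $n(s)\leq M+1$.

\textbf{Few pieces stay unchanged for long.}
Let $p\geq4\alpha$, with $s+p$ in the allowed range.
A piece $A$ at $s$ is \emph{$p$-idle} if it is not tiny and is also a piece at $s+p$.
Such a piece has $|A|\geq N^{11/12}$.
If $l$ is its diameter, then $|A|h_l(t(s+p))\leq S$ by (P3), so $t(s+p)+l\delta\leq-\sqrt\ell$.
By (H2), $H_{t(s)}(A)\leq e^{-p}H_{t(s+p)}(A)\leq Se^{-p}$, and hence $b_s(A)\leq2Se^{-p}/|A|$.
If two $p$-idle pieces had sizes within a factor $e^{p/2}$ of each other, then by~\eqref{eq:load} their union would cost at most $e^{-\omega/20}+16Se^{-p/2}<1/S$, contradicting (P4).
So the sizes of any two $p$-idle pieces differ by a factor larger than $e^{p/2}$.

\textbf{The number of pieces grows exponentially in $s$.}
The largest pieces of $Y$ and of $Y'$ have size at least $Ne^{-\alpha}/(M+1)>Ne^{-2\alpha}$.
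They are not tiny, and they cannot both be $4\alpha$-idle.
Hence $n(s+4\alpha)\geq n(s)+1$.
For $p=4(4C_0+1)\alpha$, this gives $n(p)\geq4C_0+3$.

At $s=jp$, the logarithms of the sizes of the pieces that are not tiny lie in an interval of length $2\alpha+C_0jp\leq(1+2C_0j)p/2$.
So at most $1+2C_0j$ pieces are $p$-idle.
Every piece that is neither tiny nor $p$-idle splits into at least two pieces at $(j+1)p$, and thus
\[
n((j+1)p)\geq2n(jp)-2-2C_0j .
\]
The numbers $n(jp)-2C_0(j+1)-2$ therefore at least double at each step, and the first one is at least $1$.
Hence $n(jp)\geq2^{j-1}>M+1$ for some $j=O(\ln\ell)$.
For this $j$ we have $jp=O(c_1\omega)$, which is in the allowed range if $c_1$ is small enough.
This contradicts $n(jp)\leq M+1$.
\end{proof}

\subsection{Exact recovery by CL}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The converse follows from Proposition~\ref{prop:lower}.
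Put $x_0=2-\sqrt2$ and assume $(x_0+\epsilon)\sqrt\ell\leq\delta\leq5\sqrt\ell$.
Let $t_4$ be the highest grid point with $K(t_4)\leq S^4$.

\textbf{No cluster lags behind while all clusters are unmixed.}
Suppose that $t\geq t_4$ is a grid point at which all clusters are unmixed, and let $A\in\cP_t$ be contained in $\cG_e$.
By~\eqref{eq:basic}, $\cG_e$ is split into at least $cK(t)/S$ clusters, and $A$ has a similarity below $t$ with each of the others.
By (P5), $cK(t)/S-1\leq S(1+|A|K(t)^2/N)$.
Since $K(t)\geq S^4/2$, this gives
\begin{equation}\label{eq:nolag}
|A|\gtrsim\frac N{S^2K(t)} .
\end{equation}

\textbf{No mixed cluster is created above $t_4$.}
Otherwise, consider the first merge that creates one.
Let $\tau$ be its level and $m,m'$ the two sizes.

Suppose that $\tau<-\sqrt\ell/2$.
Then~\eqref{eq:nolag}, applied at the grid point above $\tau$, shows that the merge costs at least $c\rho_1(\tau)/S^4\geq N^{1/8-o(1)}$.
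This contradicts (P2).

Suppose that $\tau\geq-\sqrt\ell/2$.
Then $h_1(\tau)\gtrsim\ell$, so $m$ and $m'$ are bounded.
With $b=\tau_+/\sqrt\ell$, property (P2) and fact (H3) give
\[
\frac{mm'(\tau+\delta)^2}{2\ell}\leq\min\Big\{1,\frac{m^2b^2}2\Big\}+\min\Big\{1,\frac{m'^2b^2}2\Big\}+o(1).
\]
This is impossible for $\tau\leq0$.
For $\tau>0$ it is impossible as well, because the sum of the two minima is at most $mm'(b+x_0)^2/2$.
Indeed, for $m=m'=1$ this is the inequality $\min\{2,b^2\}\leq(b+x_0)^2/2$.
For $mm'\geq2$, the sum is at most
\[
\frac{(m+m')b}{\sqrt2}\leq\frac{3\,mm'b}{2\sqrt2}\leq2x_0\,mm'b\leq\frac{mm'(b+x_0)^2}2 .
\]

\textbf{The remaining merges follow the hierarchy.}
We have shown that all clusters of $\cP_{t_4}$ are unmixed, and by~\eqref{eq:nolag} they have size at least $N/\poly$.
Fix $k\geq1$ such that $\cU_{k-1}$ has more than one member.
Consider the first merge that creates a cluster of diameter at least $k$, and let $\tau$ be its level.
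The two merged nodes contain clusters of $\cP_{t_4}$ at distance at least $k$ from each other, so (P2) gives $N^2h_k(\tau)\leq\poly$.
Hence $\tau+k\delta\leq-(2-o(1))\sqrt\ell$, and $\tau+(k-1)\delta\leq-2.5\sqrt\ell$.
W.h.p.\ no similarity is $2.5\sqrt\ell$ or more below its mean, so every pair at distance at most $k-1$ has similarity above $\tau$.
Just before the merge, each cluster lies inside a member of $\cU_{k-1}$.
Two clusters in the same member would have linkage above $\tau$, which is impossible.
So the partition at that moment is $\cU_{k-1}$.
\end{proof}

\end{document}
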